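# THE EXACT SUBSEQUENTIAL RATE OF POPOV'S METHOD FOR MONOTONE VARIATIONAL INEQUALITIES IN EUCLIDEAN SPACES OF DIMENSION AT LEAST NINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The step lengths $s_n$ of Popov's two-stage method and of its mirror version satisfy $\liminf\sqrt n\,s_n=0$. We ask for the best exponent in this relation when the problem is fixed and has finite dimension $m$. For solvable problems with a monotone $L$-Lipschitz operator, the Euclidean distance, and a constant step size below $(\sqrt2-1)/L$, we find the critical exponent for every $m\ge9$. It is an explicit algebraic number $\gamma_m=\frac12+\frac{\ln m}{m}+O(\frac1m)$, with $\gamma_9\approx0.743$. For $m\le8$ it is at least $3/4$. For monotone operators it also exceeds $1/2$ for any Bregman distance whose generating function has a Lipschitz gradient on the convex hull of the iterates. For pseudomonotone operators it equals $1/2$ already in the plane.*

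**Keywords:** *variational inequality, monotonicity, Popov's method, mirror descent, averaged operator, rate of convergence, dimension.*

## INTRODUCTION

Popov's method [1] solves a monotone variational inequality with one evaluation of the operator per iteration. Semenov [2] extended it to Bregman distances and pseudomonotone operators. In Remark 6 of that paper he observed that the step lengths satisfy $\liminf\sqrt n\,s_n=0$. The space in [2] is finite-dimensional, but the remark uses only the convergence of $\sum s_n^2$. We ask whether $1/2$ is the right exponent for this lower limit in a given dimension.

The known results suggest that it is. For monotone operators and the Euclidean distance, the bound $O(n^{-1/2})$ holds at every iteration [3, 4], and it is optimal in the worst case [5]. The same order is optimal for the proximal point method, even in the plane [6]. However, the examples in [5, 6] depend on the number of iterations. Davis and Yin [7] proved the rate $o(n^{-1/2})$ for iterations of averaged operators and gave, for each $\alpha>1/2$, a single trajectory whose steps stay above a multiple of $n^{-\alpha}$. Their example is an infinite direct sum of planar rotations with damping. None of these results decides how slowly one trajectory in $\mathbb R^m$ can decay at all iterations.

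We answer this question exactly for monotone operators, the Euclidean distance, and $m\ge9$ (Theorems 1 and 2). The answer also applies to iterations of averaged operators, including the proximal point and Douglas–Rachford methods. For smooth Bregman distances we prove a weaker improvement on $1/2$ (Theorem 3), and for pseudomonotone operators we show that there is none.

The dimension enters as follows. A slow trajectory must rotate, and every rotation is eventually damped. The rotations that replace it must be present in advance, in other planes, and only $m/2$ planes are available. The resulting extremal problem resembles the scheduling of contract algorithms on several processors [8], and our examples use a geometric round-robin schedule of the same kind.

## PROBLEM STATEMENT AND AUXILIARY INFORMATION

Let $E$ be a real normed space of dimension $m$. We consider the problem of finding

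$$x\in C:\quad (Ax,y-x)\ge0\quad\forall y\in C.\tag{1}$$

Except in Remark 3, we assume that:

- $C\subseteq E$ is closed and convex;
- $A:C\to E^*$ is monotone and $L$-Lipschitz;
- problem (1) has a solution, which we take as the origin.

As in [2], let $\varphi$ be continuous and $\sigma$-strongly convex on $C$, with a continuous selection $\nabla\varphi$ of subgradients on $C^0=\{x\in C:\partial\varphi(x)\neq\varnothing\}$. Put

$$d(y,x)=\varphi(y)-\varphi(x)-(\nabla\varphi(x),y-x),\qquad \pi_x(a)=\arg\min_{y\in C}\{d(y,x)-(a,y)\}.$$

Starting from $x_1\in C^0$ and $y_1\in C$, the method is

$$x_{n+1}=\pi_{x_n}(-\lambda Ay_n),\qquad y_{n+1}=\pi_{x_{n+1}}(-\lambda Ay_n),\qquad 0<\lambda<(\sqrt2-1)\sigma/L.\tag{2}$$

Its step lengths are $s_n=\|y_n-x_n\|+\|x_{n+1}-y_n\|$. In the *Euclidean case*, $\varphi=\frac12\|\cdot\|_2^2$, $\sigma=1$ and $\pi_x(a)=P_C(x+a)$.

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that may depend on the problem, the starting points and fixed parameters. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

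**LEMMA 1** [2]. Let $\Phi_n(w)=d(w,x_n)+\frac{\lambda L}\sigma d(x_n,y_{n-1})$. There is $c>0$ such that, for all $w\in C$ and $n\ge2$,

$$\Phi_{n+1}(w)\le\Phi_n(w)-cs_n^2+\lambda(Aw,w-y_n).\tag{3}$$

This combines inequalities (10) and (13) of [2], which hold for any comparison point, with the monotonicity of $A$. We do not use the passage to the limit in [2], which needs additional smoothness of $\varphi$ (see [9]). Taking $w=0$ shows that the iterates are bounded, that $R_n=\Phi_n(0)^{1/2}$ is nonincreasing, and that $\sum_{n\ge N}s_n^2\lesssim R_N^2$.

Let $\alpha_m$ be the supremum of those $\alpha$ for which $\liminf n^\alpha s_n=0$ holds for every trajectory of (2) in the Euclidean case in dimension $m$. For $m\ge7$ put $k=\lceil m/2\rceil$ and

$$\gamma_m=\min_{q\ge1}\frac{qP_m(q)+2}{2P_m(q)+2},\qquad 
P_m(q)=\begin{cases}q^{k-2},&m\text{ odd},\\ \max\{q^{k-2},\,q^{k-1}-2\},&m\text{ even}.\end{cases}\tag{4}$$

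The fraction is a weighted mean of $q/2$ and $1$, and equals $3/4$ at $q=1$. Hence only $q\le3/2$ matters, $\gamma_m$ is nonincreasing in $m$, and $1/2<\gamma_m\le3/4$. The inequality $(q-1)^2(2q+1)\ge0$ gives $\gamma_7=\gamma_8=3/4$. For $m\ge9$ the derivative at $q=1$ is negative, so $\gamma_m<3/4$. We will prove that $\alpha_m=\gamma_m$ for $m\ge9$.

## ROTATIONS IN A SLOW TRAJECTORY

This section and the next two concern the Euclidean case. For $n\ge2$ put

$$g_n=x_n-x_{n+1},\qquad e_n=\lambda(Ax_n-Ay_{n-1}),\qquad r_n=g_{n-1}+e_n,$$

$$\rho_n^2=\|r_n\|^2+\tfrac32\|e_n\|^2,\qquad \delta_n=\|g_{n-1}-g_n\|+\|e_n\|,$$

where $g_1=x_1-x_2$. Potentials of the form $\rho_n^2$ come from [3, 4]. We need a version that also controls $\delta_n$.

**LEMMA 2.** The sequence $(\rho_n)$ is nonincreasing, $s_n\lesssim\rho_n$, and for all indices at least $4$,

$$(r_n-r_l,x_n-x_l)\ge0,\qquad (r_n,x_n)\ge0,\tag{5}$$

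$$\|g_n\|+\|r_n\|\lesssim\rho_n\le\|g_n\|+3\delta_n,\qquad \|x_n\|\lesssim R_n\lesssim\|x_n\|+\rho_{n-1},\tag{6}$$

$$\max\{\|r_n-g_n\|,\|g_{n-1}-g_n\|\}\le\delta_n,\qquad\sum_{n\ge N}\delta_n^2\lesssim\rho_N^2,\qquad \sqrt N\rho_N\lesssim R_{\lfloor N/2\rfloor}.\tag{7}$$

**Proof.** Let $u=y_n-x_{n+1}$ and $D=g_{n-1}-g_n$. The vector $c_n=g_{n-1}-\lambda Ay_{n-1}$ is an outer normal to $C$ at $x_n$, and $c_n-D-u$ is an outer normal at $y_n$. Since $r_n=\lambda Ax_n+c_n$, we obtain (5) and

$$(r_n-r_{n+1},g_n)\ge(c_n,g_n).$$

The right side is nonnegative, and also $(c_n,g_n)\ge(c_n,u)\ge(D+u,u)$. Thus $2(r_n-r_{n+1},g_n)\ge(D+u,u)$. As $r_n-g_n=D+e_n$ and $r_{n+1}-g_n=e_{n+1}$, this reads

$$\|r_n\|^2-\|r_{n+1}\|^2\ge\|D+e_n\|^2-\|e_{n+1}\|^2+(D+u,u).$$

Now use $\|D+e_n\|^2+\frac32\|e_n\|^2\ge\frac35\|D\|^2$, $\ 2(D,u)\ge-\|D\|^2-\|u\|^2$ and $\|e_{n+1}\|\le\lambda L\|u\|$. They give

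$$\rho_n^2-\rho_{n+1}^2\ge\tfrac1{10}\|D\|^2+\big(\tfrac12-\tfrac52\lambda^2L^2\big)\|u\|^2\ge\tfrac1{15}\big(\|D\|^2+\|u\|^2\big).$$

The last estimate in (7) follows from the monotonicity of $\rho_n$, the bound $\rho_{n+1}\lesssim s_n$, and Lemma 1. The other assertions follow by summation and the triangle inequality. ■

For $\zeta=(\xi;\eta)$ and $\zeta'=(\xi';\eta')$ in $\mathbb R^m\times\mathbb R^m$, put $[\zeta,\zeta']=(\eta,\xi')+(\eta',\xi)$. This form vanishes on the graph of a skew-symmetric matrix. Let $\zeta_n=(x_n;r_n)$ and

$$Z_N=\Big\{\frac1{2N}\sum_{N\le n<3N}c_n\zeta_n:\ c_n\in[-1,1]\Big\}.$$

Denote by $|\cdot|_N$ the norm on $\operatorname{span}Z_N$ whose unit ball is $Z_N$.

**LEMMA 3.** The mean of $|\zeta_n|_N$ over $N\le n<3N$ is at most $2m$. If $4\le N\le N'$, $\zeta\in Z_N$ and $\zeta'\in Z_{N'}$, then

$$|[\zeta,\zeta']|\lesssim R_{\lfloor N/2\rfloor}^2/N.$$

**Proof.** The dual norm of a functional $f$ is the mean of $|f(\zeta_n)|$. An Auerbach basis provides at most $2m$ functionals $f_i$ of norm one with $|\zeta|_N\le\sum_i|f_i(\zeta)|$. This proves the first assertion.

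Put $R=R_{\lfloor N/2\rfloor}$ and $p_n=(r_n,x_n)\ge0$. By (7), $\sum_{N\le n<3N}\delta_n\lesssim R$. The sum of the $g_n$ telescopes, and $2(g_n,x_n)=\|x_n\|^2-\|x_{n+1}\|^2+\|g_n\|^2$. Hence on this interval the mean of $r_n$ is $O(R/N)$ and the mean of $p_n$ is $O(R^2/N)$. The same bounds hold on $[N',3N')$.

By (5), $[\zeta_n,\zeta_l]\le p_n+p_l$, and therefore

$$|[\zeta_n,\zeta_l]|\le2(p_n+p_l)-[\zeta_n,\zeta_l].$$

By bilinearity, the mean of the right side over $n\in[N,3N)$ and $l\in[N',3N')$ is $O(R^2/N)$. ■

For the rest of this section, suppose that

$$\rho_n\gtrsim n^{-\alpha},\qquad 1/2<\alpha<3/4.\tag{8}$$

We pass to a logarithmic scale. For $\tau>0$ let $N=N(\tau)=\lceil\nu^\tau\rceil$. By Helly's selection theorem, along some sequence $\nu\to\infty$ the limits

$$V(\tau)=-\lim\log_\nu\rho_{N(\tau)},\qquad U(\tau)=-\lim\log_\nu R_{N(\tau)}$$

exist for all $\tau>0$. They are finite and nondecreasing. Fix a countable dense set $\mathcal D$ of common continuity points of $V$ and $U$. Write $X\preceq Y$ if $X\le\nu^{o(1)}Y$.

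For $\tau\in\mathcal D$ we have $\rho_n=\nu^{-V(\tau)+o(1)}$ and $R_n=\nu^{-U(\tau)+o(1)}$, uniformly for $N/3\le n\le3N$. By (6) and (7), also $\|x_n\|=\nu^{-U(\tau)+o(1)}$ for $N\le n\le3N$.

**LEMMA 4.** Let $\tau\in\mathcal D$ and $v=\rho_N$. For large $\nu$ there are an integer $\ell$ and vectors $\zeta^i=(\xi^i;\eta^i)$, $i=1,2$, such that

$$\sqrt N\preceq\ell\preceq R_N/v,\qquad|\zeta^i|_N\preceq1,\qquad\|\xi^i\|\lesssim\ell v,\qquad\|\eta^i\|\lesssim v,$$

and the $2\times2$ matrix $B_{ij}=(\eta^i,\xi^j)/(\ell v^2)$ satisfies $\det B\succeq1$.

**Proof.** Let $\mathsf E$ denote the mean over integers $a\in[N,2N)$. By (7), $\mathsf E\delta_{a+i}\lesssim v/\sqrt N$ for all $i\ge0$. Hence (6) gives $\mathsf E\|g_a\|\ge\rho_{2N}/2$.

Choose a power of two $H\asymp R_N/\rho_{2N}$ so large that $\|x_a-x_{a+H}\|/H\le\rho_{2N}/4$. By (8), $H\le N$. Put

$$D_a(h)=x_a-2x_{a+h}+x_{a+2h}=\sum_{0\le i<h}(g_{a+i}-g_{a+h+i}).$$

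The identity

$$g_a=\sum_{h=1,2,4,\dots,H/2}\frac{D_a(h)}{2h}+\frac{x_a-x_{a+H}}H$$

shows that $\mathsf E\|D_a(\ell)\|\succeq\ell v$ for some $\ell\le H/2$. On the other hand, (7) gives $\mathsf E\|D_a(\ell)\|\lesssim\ell^2v/\sqrt N$. Thus $\ell\succeq\sqrt N$. Since always $\|D_a(\ell)\|\lesssim\ell v$, a fraction $\succeq1$ of the indices $a$ satisfy $\|D_a(\ell)\|\succeq\ell v$.

Define

$$\zeta^1=\frac1\ell\sum_{0\le i<\ell}(\zeta_{a+i}-\zeta_{a+\ell+i}),\qquad\zeta^2=\zeta_a-2\zeta_{a+\ell}+\zeta_{a+2\ell}.$$

The bounds on $\|\xi^i\|$ and $\|\eta^i\|$ follow from (6). Moreover, $\xi^2=D_a(\ell)$, $\ \mathsf E\|\eta^1-\xi^2/\ell\|\lesssim v/\sqrt N$, and $\mathsf E|\zeta^i|_N\lesssim1$. By Markov's inequality there is $a$ with

$$\|\xi^2\|\succeq\ell v,\qquad\|\eta^1-\xi^2/\ell\|\preceq v/\sqrt N,\qquad|\zeta^1|_N+|\zeta^2|_N\preceq1.$$

Then $B_{12}\succeq1$. By Lemma 3, $|B_{ij}+B_{ji}|\preceq(N\ell v^2)^{-1}\preceq N^{2\alpha-3/2}$ for all $i,j$. Hence $\det B$ differs from $B_{12}^2$ by at most a negative power of $\nu$. ■

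Passing to a further subsequence, we may assume that $W(\tau)=\lim\log_\nu\ell$ exists for all $\tau\in\mathcal D$. Put $\Theta(\tau)=\tau-V(\tau)+2U(\tau)$. Then, on $\mathcal D$,

$$U\ge0,\qquad \tau/2\le W\le V-U,\qquad V\le\alpha\tau,\qquad\Theta\ge(1-\alpha)\tau+2U.\tag{9}$$

One may think of $\nu^W$ as the period of the rotation at time $\nu^\tau$ and of $\nu^{W-V}$ as its radius. The next lemma says that later, slower rotations of radius greater than $\nu^{-\Theta}$ need planes of their own.

**LEMMA 5.** Let $\tau_1<\dots<\tau_p$ belong to $\mathcal D$, with $W(\tau_1)<\dots<W(\tau_p)$. Suppose that $\Theta(\tau_i)>u$ for all $i$ and $V(\tau_i)-W(\tau_i)\le u$ for $i\ge2$. Then $2p\le m$. If $2p=m$, then

$$U(\tau)\ge\min\{V(\tau)-W(\tau_p),\,u\}\qquad\text{for all }\tau\in\mathcal D,\ \tau>\tau_p.$$

**Proof.** Attach the subscript $i$ to the objects of Lemma 4 at $\tau_i$. If $\tau>\tau_i$ and $|(\xi;\eta)|_{N(\tau)}\preceq1$, then Lemma 3 gives

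$$|(\eta_i^a/v_i,\xi)|\preceq\ell_i\|\eta\|+\nu^{-\Theta(\tau_i)},\qquad a=1,2.\tag{10}$$

Let $Y$ have the $2p$ rows $\eta_i^a/v_i$, and let $X$ have the $2p$ columns $\xi_j^b/(\ell_jv_j)$. Both matrices have bounded entries. The diagonal $2\times2$ blocks of $YX$ have determinants $\succeq1$. By (10), the entries of a block with $i<j$ are, in absolute value,

$$\preceq\nu^{W(\tau_i)-W(\tau_j)}+\nu^{V(\tau_j)-W(\tau_j)-\Theta(\tau_i)},$$

and both exponents are negative. Therefore $\det YX\succeq1$, and $2p\le m$.

If $2p=m$, then $|\det Y|\succeq1$, so $\|Y^{-1}\|\preceq1$. Choose $n\in[N(\tau),3N(\tau))$ with $|\zeta_n|_{N(\tau)}\le2m$. Applying (10) to $\zeta_n$ gives $\|x_n\|\preceq\ell_p\rho_n+\nu^{-u}$, which is the second assertion. ■

## PROOF OF THE RATE ESTIMATE

**THEOREM 1.** Let problem (1) be solvable, with $A$ monotone and Lipschitz, and let $m\ge7$. In the Euclidean case, every trajectory of (2) satisfies

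$$\liminf_{n\to\infty}n^\alpha s_n=\liminf_{n\to\infty}n^\alpha\rho_n=0\qquad\text{for all }\alpha<\gamma_m.$$

**Proof.** We may assume $1/2<\alpha<\gamma_m$. If the assertion fails, then (8) holds.

*Step 1. The sequence of rotations.* Put $M(\tau)=\sup\{W(\tau'):\tau'\in\mathcal D,\ \tau'\le\tau\}$, so that $M(\tau)\ge\tau/2$. Choose $c>1$ with $c(\alpha-\frac12)<1-\alpha$. On an interval $[t,ct]$ we have $V-W\le c(\alpha-\frac12)t<\Theta$. By Lemma 5, $W$ has no strictly increasing chain of more than $m/2$ terms there.

If $M(\tau_0')<\dots<M(\tau'_p)$, such a chain of $p$ terms is obtained by choosing $\tau_i\in(\tau'_{i-1},\tau'_i]\cap\mathcal D$ with $W(\tau_i)>M(\tau'_{i-1})$. Hence $M$ is locally a step function.

Let $t_1<t_2<\dots\to\infty$ be its consecutive jump points beyond some positive number, and let $M_j$ be its value on $(t_j,t_{j+1})$. Then $M_j\ge t_{j+1}/2$. There are points $\tau\ge t_j$ of $\mathcal D$ for which $\tau$, $W(\tau)$, $V(\tau)$, $U(\tau)$ are arbitrarily close to $t_j$, $M_j$, $V(t_j+)$, $U(t_j+)$, respectively. Call them representatives of $j$. Put

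$$a_j=V(t_j+)-M_j,\qquad\Theta_j=\min\{\Theta(t_j-),\ (1-\alpha)t_j+2U(t_j+)\}.$$

By (9),

$$U(t_j+)\le a_j\le\alpha t_j-M_j\le\alpha t_j-t_{j+1}/2,\tag{11}$$

$$(1-\alpha)t_j+2U(t_j-)\le\Theta_j\le(1-\alpha)t_j+2U(t_j+)\le\alpha t_j.\tag{12}$$

In particular, $\Theta_j$ increases to infinity.

*Step 2. Counting planes.* For $u>0$ let $i(u)=\min\{i:\Theta_i>u\}$ and $J_u=\{j\ge i(u):a_j\le u\}$. Apply Lemma 5, at a level slightly above $u$, to a point just to the left of $t_{i(u)}$ followed by representatives of elements of $J_u$. We get $2(|J_u|+1)\le m$. Thus $a_j\to\infty$, and by starting the numbering later we may assume that all $a_j>0$.

We have $|J_u|\le k-2$ unless $m=2k$ and $|J_u|=k-1$. In the latter case, call $u$ *saturated*, with *last index* $j=\max J_u$. For such $u$, Lemma 5 gives

$$U(\tau)\ge\min\{V(\tau)-M_j,u\}\qquad(\tau\in\mathcal D,\ \tau>t_j).$$

Let $\tau$ tend to $t_{j+1}$ from the right and use $a_{j+1}>u$. Then let it tend to $t_{j+1}$ from the left and use (9). This yields

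$$U(t_{j+1}+)\ge u,\qquad\Theta_{j+1}\ge\min\{(1-\alpha)t_{j+1}+2u,\ t_{j+1}-M_j\}.\tag{13}$$

Let $b_j$ be the supremum of the saturated levels with last index less than $j$, or $0$ if there are none. Then $b_j\le U(t_j+)\le a_j$. Call $j$ *special* if it is the last index of some saturated level. In that case these levels lie in $[a_j,b_{j+1}]$ and have supremum $b_{j+1}$, so (13) holds with $u=b_{j+1}$. If $j$ is not special, then $b_{j+1}=b_j$.

For $\Theta_1\le u<\Theta_n$ we have

$$\#\{j\le n:a_j>u\}\ge\#\{j\le n:\Theta_j>u\}-(k-2)-\chi_n(u),$$

where $\chi_n$ is the indicator of the saturated levels with last index at most $n$. Put $\tilde a_j=b_{j+1}$ for special $j$ and $\tilde a_j=a_j$ otherwise. Integrate the last inequality with respect to $du/u$. Since only finitely many $a_j$ are below $\Theta_1$, we obtain

$$t_n^{k-2}\prod_{j\le n}\frac{\tilde a_j}{\Theta_j}\gtrsim1.\tag{14}$$

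*Step 3. A contradiction.* Put

$$q_j=t_{j+1}/t_j,\qquad\theta_j=\Theta_j/t_j,\qquad\beta_j=b_j/t_j,\qquad Q(\beta)=2(\alpha-\beta).$$

By (11) and (12), $0\le\beta_j\le\alpha-q_j/2$, $\ 1\le Q(\beta_j)\le2\alpha$ and $1-\alpha\le\theta_j\le\alpha$. Inserting bounded telescoping factors into (14) gives $\prod_{j\le n}F_j\gtrsim1$, where

$$F_j=\frac{\tilde a_j}{t_j}\,\frac{q_j^{k-2}}{\theta_{j+1}}\left(\frac{Q(\beta_{j+1})}{Q(\beta_j)}\right)^{k-1}.$$

The condition $\alpha<\gamma_m$ means that $(\alpha-q/2)P_m(q)<1-\alpha$ for all $q\ge1$. By compactness, there is $\kappa<1$ such that, for $0\le\beta\le\alpha-\frac12$,

$$\beta Q(\beta)^{k-2}\le\kappa(1-\alpha),\tag{15}$$

$$\beta Q(\beta)^{k-1}\le\kappa(1-\alpha+2\beta)\qquad\text{if $m$ is even}.\tag{16}$$

It suffices to prove $F_j\le\kappa$ for every $j$. If $m$ is odd, no index is special and all $\beta_j$ vanish, so this follows from (11) and (15). Let $m$ be even, and write $q=q_j$.

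Suppose that $j$ is not special. Then $\beta_{j+1}=\beta_j/q$, and $\theta_{j+1}\ge1-\alpha+2\beta_j/q$ by (12). With $\bar\beta=\alpha-q/2$, it is enough to show that

$$\bar\beta q^{k-2}\left(\frac{\alpha-\beta/q}{\alpha-\beta}\right)^{k-1}\le\kappa\Big(1-\alpha+\frac{2\beta}q\Big)\qquad(0\le\beta\le\bar\beta).$$

At $\beta=0$ this is (15) at the point $\bar\beta$. At $\beta=\bar\beta$ it is (16) at the point $\bar\beta/q$. The left side is convex in $\beta$ and the right side is affine, so it holds throughout.

Suppose that $j$ is special, and put $y=2M_j/t_{j+1}$. By (11), $qy\le Q(\beta_j)$, so $1\le y\le3/2$ and

$$F_j\le\frac{\beta_{j+1}Q(\beta_{j+1})^{k-1}}{y^{k-1}\theta_{j+1}}.$$

By (13), $\theta_{j+1}\ge\min\{1-\alpha+2\beta_{j+1},1-y/2\}$. Since $y^2(1-y/2)\ge1/2$ on $[1,3/2]$, the denominator is at least $\min\{1-\alpha+2\beta_{j+1},1/2\}$. The numerator is at most $\kappa(1-\alpha+2\beta_{j+1})$ by (16), and at most $2\alpha\kappa(1-\alpha)\le\kappa/2$ by (15). Hence $F_j\le\kappa$. ■

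A problem of smaller dimension can be embedded in $\mathbb R^7$. Therefore $\alpha_m\ge3/4$ for all $m\le8$.

## SHARPNESS OF THE EXPONENT

We first prescribe a trajectory and then obtain the operator from Kirszbraun's extension theorem. This device goes back to Genel and Lindenstrauss [10]; see also [11]. Fix $K>0$. For $t<s$ write $\Delta f=f(t)-f(s)$, and for a curve $X$ put

$$\Lambda(X)=-(\Delta X',\Delta X)-K\|\Delta X'\|^2.$$

**LEMMA 6.** Let $p\ge2$ be an integer, $q>1$, $\alpha<1$ and $\beta=\alpha-q/2>0$. Let either $\mu=0$ and $E=\mathbb R\times\mathbb C^p$, or $\mu=\beta$ and $E=\mathbb C^p$, regarded as real Euclidean spaces. Suppose that

$$\beta q^{p-1}>1-\alpha+2\mu,\qquad\alpha q^{p-1}>1+\mu.\tag{17}$$

Then there is a smooth curve $X:[t_0,\infty)\to E$ such that $X(t)\to0$, $\|X'(t)\|\asymp t^{-\alpha}$, $\|X''(t)\|\lesssim1/t$, and $\Lambda(X)\ge0$ for all $s>t\ge t_0$.

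**Proof.** *The curve.* Put

$$T_j=2^{q^j},\qquad S_j=T_{j+1-p},\qquad\omega_j=T_{j+1}^{-1/2},\qquad\bar a_j=T_j^{\varepsilon-\beta}.$$

Since $T_j=S_j^{q^{p-1}}$, condition (17) allows us to choose $\varepsilon>0$ so small that

$$\mu+\varepsilon<\alpha-\tfrac12,\qquad\bar a_j=o(S_j^{\alpha-1-2\mu-2\varepsilon}),\qquad\omega_j\bar a_j=o(S_j^{-1-\mu-\varepsilon}).\tag{18}$$

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $j\ge0$ and $t\ge1$ define

$$b_j(t)=\omega_j^{-1}t^{-\varepsilon}(t+T_j)^{\varepsilon-\alpha}e^{-2K\omega_j^2t},$$

$$a_j(t)=b_j(t)\,\chi(t/T_{j+1})\big(1-\chi(t/(4S_j))\big),\qquad w_j(t)=a_j(t)e^{\mathrm i\omega_jt}.$$

The function $a_j$ is supported in $[4S_j,2T_{j+1}]$. There, $b_j\le\bar a_j$, $\ \omega_jb_j\le t^{-\alpha}$, $\ \omega_j^2t\le2$, and $|a_j^{(i)}|\lesssim b_jt^{-i}$ for $i\le2$.

Each complex coordinate of $X$ is the sum of the $w_j$ over one residue class modulo $p$. The summands have disjoint supports. If $\mu=0$, the real coordinate is $h(t)=t^{-\varepsilon}$; otherwise put $h=0$. For large $j$ we have $\omega_ja_j\asymp t^{-\alpha}$ on $[T_j,T_{j+1}]$. This gives all the assertions except $\Lambda(X)\ge0$.

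Fix a small $\eta>0$, to be specified below. Call $j$ *regular* at time $t$ if $8S_j\le t\le\eta T_{j+1}$. Put

$$\mathcal R^2=h(t)^2+\sum_{j\text{ regular}}a_j(t)^2,\qquad\theta=\min\{1,(s-t)/t\}.$$

For large $t$,

$$\mathcal R\gtrsim T_i^{-\mu-\varepsilon}\qquad\text{whenever }t\le8T_i.\tag{19}$$

For $\mu=0$ this follows from $\mathcal R\ge h(t)$. For $\mu=\beta$, take $j\le i$ with $8T_{j-1}<t\le8T_j$. This index is regular, and $a_j(t)\gtrsim T_j^{-\beta}$.

We show that $h$ and the regular indices contribute at least $c\mathcal R^2\theta^2/t$ to $\Lambda(X)$, with $c>0$, and that all other terms contribute at least $-o(\mathcal R^2\theta^2/t)$. Here $t\to\infty$, uniformly in $s$. At most $2p$ indices contribute for each pair $t,s$. For large $t$, direct calculation gives $\Lambda(h)\gtrsim h(t)^2\theta^2/t$.

*A single rotation.* Omit the index $j$ on $a,b,w,\omega$, and assume $t\le2T_{j+1}$. Put $\varkappa=1-\cos\omega(s-t)$, $\ \psi=a'+2K\omega^2a$ and $\hat a=b(\max\{t,4S_j\})$. We have

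$$(\Delta w',\Delta w)=\Delta a\,\Delta a'+\varkappa\big(a'(t)a(s)+a(t)a'(s)\big),$$

$$\tfrac12|\Delta w'|^2\le(\Delta a')^2+2\varkappa a'(t)a'(s)+\omega^2\big((\Delta a)^2+2\varkappa a(t)a(s)\big).$$

Also $|\Delta a|\lesssim\hat a\theta$ and $|\Delta a'|\lesssim\hat a\theta/t$. Using $\varkappa\le\omega^2(s-t)^2$ for $s\le2t$ and $\varkappa\le\omega s$ for $s>2t$, we get

$$\Lambda(w)\ge-\Delta a\,\Delta a'-\varkappa\big(\psi(t)a(s)+a(t)\psi(s)\big)-O(t^{-1}+\omega^2t)\,\frac{\hat a^2\theta^2}t.\tag{20}$$

Since $\psi\le0$ on $[8S_j,\infty)$, the middle term is nonnegative when $t\ge8S_j$. There are three cases.

1. *The index $j$ is regular.* The function $t^\varepsilon b$ is positive, decreasing and convex. Hence $t^\varepsilon|b'|$ decreases and $|b'|\ge\varepsilon b/t$. For $s\le T_{j+1}$ this gives $-\Delta a\,\Delta a'\gtrsim a(t)^2\theta^2/t$. For $s>T_{j+1}$ the same bound holds if $\eta$ is small, because $a(s)\le b(s)$ and $|a'(s)|\lesssim\eta b(t)/t$. These constants do not depend on $\eta$, and $\omega^2t\le\eta$. We may therefore fix $\eta$ so that (20) gives $\Lambda(w)\gtrsim a(t)^2\theta^2/t$ for large $t$.

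2. *$t>\eta T_{j+1}$.* Then $\hat a\lesssim T_{j+1}^{1/2-\alpha}=o(\mathcal R)$ by (18) and (19), and (20) gives $\Lambda(w)\ge-O(\hat a^2\theta^2/t)$.

3. *$t<8S_j$.* Now $\varkappa\lesssim(1+\omega^2t^2)\theta^2$ and $|\psi(t)|+|\psi(s)|\lesssim\bar a_j/t$. Hence $\Lambda(w)\ge-O\big(\bar a_j^2(1+\omega_j^2S_j^2)\theta^2/t\big)$. By (18) and (19), $\bar a_j(1+\omega_jS_j)=o(\mathcal R)$.

In each case, $a_j(t)\lesssim\mathcal R$.

*Two rotations in one plane.* Cross terms occur only if $t\in\operatorname{supp}a_j$ and $s\in\operatorname{supp}a_l$ with $l\ge j+p$. Then $t\le2S_l\le s/2$, so $\theta=1$. The cross terms are

$$\big(w_j'(t),\,w_l(s)+2Kw_l'(s)\big)+\big(w_l'(s),\,w_j(t)\big).$$

Their absolute value is $\lesssim t^{-\alpha}\bar a_l+\bar a_l(S_l^{-1}+\omega_l)\mathcal R$, which is $o(\mathcal R^2/t)$ by (18) and (19). Thus $\Lambda(X)\ge0$ for all large $t$. ■

We can now determine the exponent.

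**THEOREM 2.** Let $m\ge9$, $\gamma_m<\alpha<1$ and $0<\lambda<(\sqrt2-1)/L$. There are a monotone $L$-Lipschitz operator $A$ on $C=\mathbb R^m$ with $A0=0$ and starting points for which the Euclidean method (2) satisfies $\|y_n-x_n\|\asymp n^{-\alpha}$ for all large $n$. Consequently,

$$\alpha_m=\gamma_m\qquad\text{for every }m\ge9.$$

**Proof.** Let $q>1$ be a minimizer in (4). Then $(\alpha-q/2)P_m(q)>1-\alpha$.

If $P_m(q)=q^{k-2}$, take $p=k-1\ge4$ and $\mu=0$. The point $q$ maximizes $x^{p-1}(\gamma_m-x/2)$ over $x\ge1$, with maximum $1-\gamma_m$. Therefore

$$\gamma_m-q/2=\gamma_m/p,\qquad\gamma_mq^{p-1}=p(1-\gamma_m)>1.\tag{21}$$

Otherwise $m=2k$, and we take $p=k$ and $\mu=\beta=\alpha-q/2$. Then $q^{p-1}>2$, so $\alpha q^{p-1}>2\alpha>1+\beta$.

In both cases (17) holds. Take the curve of Lemma 6 with $K=4+1/(\lambda L)$, adding a zero coordinate if necessary.

Call a map $G$ $K$-cocoercive if $(Gx-Gy,x-y)\ge K\|Gx-Gy\|^2$. This is equivalent to the nonexpansiveness of $I-2KG$, so Kirszbraun's theorem extends such a map from any subset to $\mathbb R^m$. Extend $X(t)\mapsto-X'(t)$ to a map $G$, and continue $X$ backwards as a solution of $X'=-GX$. Then $\Lambda(X)\ge0$ for all real $t,s$, and $\|X'(t)\|\lesssim e^{|t|/4}$ for $t<0$. This bound makes all the series below converge. Define

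$$g_n=\sum_{l\ge0}2^{-l-1}\big(X(n-l)-X(n-l+1)\big).$$

Fix integers $i,j$, and put $D_l=X(i-l)-X(j-l)$ and $u_l=D_l-D_{l-1}$. Integrating $\Lambda(X)\ge0$ over a unit time shift gives $\|D_l\|^2-\|D_{l-1}\|^2\ge2K\|u_l\|^2$. Hence

$$(u_l,D_l)\ge K\|u_l\|^2.\tag{22}$$

Put $z_l=2^{-(l+1)/2}\|u_l\|$. Since $D_0=D_l-u_1-\dots-u_l$ and $\sum_{l\ge0}2^{-l/2}<4$, the Cauchy–Schwarz and Jensen inequalities give

$$(g_i-g_j,D_0)\ge K\sum_lz_l^2-\sum_{r\le l}2^{-(l-r)/2}z_lz_r\ge(K-4)\sum_lz_l^2\ge(K-4)\|g_i-g_j\|^2.$$

Thus $X(n)\mapsto g_n/\lambda$ is $1/L$-cocoercive. Let $A$ be an extension with the same property. It is monotone and $L$-Lipschitz.

The identity $2g_n-g_{n-1}=X(n)-X(n+1)$ shows that $y_n=X(n)$ and $x_n=y_n+g_{n-1}$ satisfy (2). Splitting the series at $l=n/2$ and using $\|X''(t)\|\lesssim1/t$, we find $g_{n-1}=-X'(n)+O(1/n)$. Hence $\|y_n-x_n\|\asymp n^{-\alpha}$, and $A0=0$ by continuity. Together with Theorem 1, this gives $\alpha_m=\gamma_m$. ■

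**Remark 1.** For $m=2p+1\ge9$, relation (21) shows that $\gamma_m$ is the positive root of

$$(2-2/p)^{p-1}\gamma^p=p(1-\gamma).$$

Thus $\gamma_9\approx0.743$ is a root of $27\gamma^4+32\gamma-32$, while $\gamma_{21}\approx0.665$ and $\gamma_{101}\approx0.550$. Taking logarithms, and using monotonicity in $m$ for even dimensions, gives

$$\gamma_m=\frac12+\frac{\ln m}m+O\Big(\frac1m\Big).$$

Both branches in (4) occur. We have $\gamma_{10}=\gamma_9$, because $q^3(q-1)<2$ for $q\le3/2$. For large $k$ we have $\gamma_{2k}<\gamma_{2k-1}$, because $q^{k-2}(q-1)\to\infty$ at the minimizer for $m=2k-1$.

**Remark 2.** Fix $\vartheta\in(0,1)$, and consider $x_{n+1}=Tx_n$, where $T$ is a $\vartheta$-averaged operator on $\mathbb R^m$ with $T0=0$. Put $r_n=g_n=x_n-x_{n+1}$, $\rho_n=\|g_{n-1}\|$, $\delta_n=\|g_{n-1}-g_n\|$ and $R_n=\|x_n\|$. The inequality

$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac{1-\vartheta}\vartheta\|(I-T)x-(I-T)y\|^2$$

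gives (5)–(7) and the monotonicity of $\rho_n$ and $R_n$. The proof of Theorem 1 uses nothing else. Conversely, (22) with $K\ge\max\{4,1/(2\vartheta)\}$ shows that $X(n)\mapsto X(n+1)$ extends to a $\vartheta$-averaged operator. Hence, for $m\ge9$, $\gamma_m$ is also the critical exponent in $\liminf n^\alpha\|x_n-Tx_n\|=0$.

## BREGMAN DISTANCES AND PSEUDOMONOTONE OPERATORS

Lemma 2 relies on the Euclidean distance. For other distances, Lemma 1 alone still improves on $1/2$.

**THEOREM 3.** Let problem (1) be solvable, with $A$ monotone and Lipschitz. Suppose that $\nabla\varphi$ is Lipschitz on a convex subset of $C^0$ containing the points $x_n,y_n$, $n\ge2$, of method (2). Then

$$\liminf_{n\to\infty}n^{1/2+\varepsilon}s_n=0,\qquad\varepsilon=8^{-m-1}.$$

**Proof.** Suppose that $s_n\gtrsim n^{-1/2-\varepsilon}$ for large $n$. All norms on $E$ are equivalent, so we may use a Euclidean norm in the estimates. Put

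$$\theta_n=\nabla\varphi(x_n),\qquad\Omega_T=\{x_{l+1}:l\ge2,\ s_l\le1/T\}.$$

For $w=x_{l+1}\in\Omega_N$, the optimality condition defining $x_{l+1}$ gives $(Aw,w-y_n)\lesssim1/N$ for all $n$. By (3), the uniformly bounded sequence $\Phi_n(w)$ has increments at most $O(1/N)$. Its total variation on $[N,3N]$ is therefore $O(1)$. The same is true of $\Phi_n(0)$. Since $\Phi_n(w)-\Phi_n(0)=\varphi(w)-\varphi(0)-(\theta_n,w)$, we get

$$\sum_{N\le n<3N}|(\theta_{n+1}-\theta_n,w)|\lesssim1\qquad(w\in\Omega_N).\tag{23}$$

Let $\varepsilon_0=0$ and $\varepsilon_{j+1}=8(\varepsilon_j+\varepsilon)$, so that $\varepsilon_m<1/7$. We claim that, for $j\le m+1$ and all large $T$, the set $\Omega_T$ contains $j$ vectors spanning a parallelepiped of $j$-dimensional volume $\gtrsim T^{-\varepsilon_j}$. This is trivial for $j=0$ and impossible for $j=m+1$.

Assume the claim for some $j\le m$. Put $N=T^4$ and $\Delta=N^{-\varepsilon_j}$. Take $j$ vectors in $\Omega_N\subseteq\Omega_T$ with volume $\gtrsim\Delta$. Let $F$ be their span, $P$ the orthogonal projection onto $F$, and

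$$f_n=\operatorname{dist}(x_n,F),\qquad b=\sup_{w\in\Omega_T}\operatorname{dist}(w,F).$$

By (23), the total variation of $P\theta_n$ on $[N,3N]$ is $O(1/\Delta)$. Split the right side of $\|x_n-x_a\|^2\lesssim(\theta_n-\theta_a,x_n-x_a)$ along $F$ and $F^\perp$. The Lipschitz property of $\nabla\varphi$ gives

$$\|x_n-x_a\|\lesssim\|P(\theta_n-\theta_a)\|+f_n+f_a.$$

Let $N\le a<2N$ and $h\le N$. Sum (3) over $a\le n<a+h$, taking for $w$ the mean of these $y_n$. The terms containing $Aw$ cancel, and we obtain

$$\sqrt h\,N^{-1/2-\varepsilon}\lesssim s_{a-1}+\frac1h\sum_{a\le n<a+h}\big(\|x_n-x_a\|+s_n\big).$$

Since $\sum s_n^2<\infty$, only $O(T^2)$ indices have $x_n\notin\Omega_T$. Averaging over $a$ therefore gives

$$\sqrt h\,N^{-1/2-\varepsilon}\lesssim\frac h{N\Delta}+b+N^{-1/2}.$$

Take $h=\lceil cN^{1-2\varepsilon}\Delta^2\rceil$ with a small constant $c>0$. As $\varepsilon_j+2\varepsilon<1/2$, it follows that $b\gtrsim N^{-2\varepsilon}\Delta$. Adding a vector of $\Omega_T$ at distance at least $b/2$ from $F$ gives volume $\gtrsim N^{-2\varepsilon}\Delta^2=T^{-\varepsilon_{j+1}}$. This proves the claim and the theorem. ■

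**Remark 3.** Monotonicity cannot be replaced by pseudomonotonicity. In the Euclidean plane, take $C=\mathbb R^2$ and

$$\lambda Ax=c\min\{1,\|x\|\}^pJx,$$

where $J$ is the rotation by a right angle, $p\ge1$ and $0<c\le\min\{1/10,\lambda L/(p+1)\}$. This operator is $L$-Lipschitz and has the zero $0$. It is pseudomonotone, since it is a positive multiple of $J$ away from the origin.

Let $x_1=y_1\ne0$ and $g_n=\lambda Ay_n$. By induction, $\|y_n-x_n\|\le\|x_n\|/2$ and $\|g_n\|\le0.15\|x_n\|$. Since $(g_n,y_n)=0$, for $n\ge2$ we have

$$\|x_n\|^2-\|x_{n+1}\|^2\le2(g_n,g_{n-1})\lesssim\|x_n\|^{2p+2}.$$

Hence $\|x_n\|^{-2p}\lesssim n$ and $s_{n+1}\ge\|g_n\|\gtrsim n^{-1/2-1/(2p)}$. As $p$ is arbitrary, the exponent $1/2$ in [2, Remark 6] is exact for the class considered there.

## CONCLUSIONS

For monotone Lipschitz problems in Euclidean spaces of dimension $m\ge9$, the critical exponent in $\liminf n^\alpha s_n=0$ is the number $\gamma_m$ of (4). The dimension-free value $1/2$ is only its limit as $m\to\infty$, whereas for pseudomonotone operators $1/2$ is exact in the plane. These results concern infinitely many iterations of each fixed trajectory. They do not improve the uniform worst-case bounds for a prescribed number of iterations.

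We have not determined $\alpha_m$ for $m\le8$, where we prove only $\alpha_m\ge3/4$, nor the behavior at the endpoint $\alpha=\gamma_m$. Theorem 3 covers the Kullback–Leibler distance when some solution lies in the relative interior of the simplex, since Lemma 1 then keeps the iterates away from the boundary. The exact exponent for Bregman distances remains open.
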